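# A short proof of the global and superlinear convergence of the nonmonotone MBFGS algorithm on convex objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given for the two convergence theorems of Liu, Yao and Wei on the nonmonotone MBFGS algorithm. For a uniformly convex $C^2$ function with a bounded level set, $\liminf\|g_k\|=0$. If the iterates tend to a minimizer at which the Hessian is positive definite and Hölder continuous with positive exponent, then they converge Q-superlinearly. As in the original proof, this second result requires an Armijo parameter below $1/2$ and a linesearch that prefers the unit step. The superlinear rate follows from one decreasing sequence, without a preliminary linear rate, summability of the errors, or bounds on the matrices. A supplementary section extends the first theorem to all convex $C^2$ functions with a bounded level set.

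*MSC:* 90C30; 90C53; 65K05

*Keywords:* MBFGS algorithm; Nonmonotone linesearch; Potential function; Global convergence; Superlinear convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable, with gradient $g$ and Hessian $G$. The problem to be solved is
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$
Norms are Euclidean for vectors and spectral for matrices, and $f_k=f(x_k)$, $g_k=g(x_k)$. A quasi-Newton method for (1.1) takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$
Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The modified BFGS (MBFGS) method (see [2]) uses the vector
$$y_k^*=y_k+A_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2}, \tag{1.3}$$
in the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}. \tag{1.4}$$
Liu, Yao and Wei [1] combine it with a version of the nonmonotone rule of Grippo, Lampariello and Lucidi [3].

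**GLL linesearch.** Fix $\varepsilon_1\in(0,1)$, $\varepsilon_2\in(0,\frac12)$, $p<1$ and an integer $M_0\ge0$. With $R_k=\max_{0\le j\le\min\{k,M_0\}}f_{k-j}$, choose $\alpha_k>0$ such that
$$f_{k+1}\le R_k+\varepsilon_1\alpha_kg_k^Td_k, \tag{1.5}$$
$$g_{k+1}^Td_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^p\}\,g_k^Td_k. \tag{1.6}$$

Global convergence of BFGS on convex functions is due to Powell [4] for the Wolfe linesearch and to Han and Liu [5] for a nonmonotone one. For the method above, global and superlinear convergence are Theorems 3.8 and 4.5 of [1]. Their proofs pass through eleven lemmas, several of which rely on other papers.

The standard short analysis of BFGS uses the trace and log-determinant potential of Byrd and Nocedal [6]. It reaches the superlinear rate in stages: it proves a linear rate, deduces that the errors are summable, and then obtains the condition of Dennis and Moré [7]. Recent complexity analyses also prove a linear rate first (see [8,9]). That stage is awkward here. The values $f_k$ may increase, and for $0<p<1$ condition (1.6) admits steps whose length is only of order $\|g_k\|^{1/(1-p)}$.

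We use the same potential but remove the first two stages. Near the solution, a step either reduces the error by a large factor, or has so poor a direction that the resulting fall in the potential outweighs the new error. This is inequality (4.2), and its proof involves neither $M_0$ nor $p$.

Adding an error term to a matrix potential is not itself new. Kumada, Marumo and Takeda [10, Section 6.3] do so for a different method, using a linear rate proved beforehand. The title of a manuscript of Byrd [11], cited in [5], suggests a principle like our Theorem 4.2 for ordinary BFGS; we have not seen that manuscript.

Section 2 recalls the algorithm. Sections 3 and 4 prove the global and the superlinear convergence, each after one lemma. Section 5, on which they do not depend, removes uniform convexity.

## 2. The algorithm

**Algorithm 2.1** (Nonmonotone MBFGS algorithm [1]).

*Step 0:* Take $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, and $k=0$.

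*Step 1:* Terminate if $g_k=0$.

*Step 2:* Compute $x_{k+1}$ from (1.2), with a stepsize obeying (1.5) and (1.6).

*Step 3:* Compute $B_{k+1}$ from (1.4), increase $k$ by one, and return to Step 1.

A finite run ends at a minimizer, so we consider infinite runs. We record the immediate consequences of the definitions.

Let $G_k(t)=G(x_k+ts_k)$. Then $y_k=\int_0^1G_k(t)s_k\,dt$, and integration by parts gives $A_k\|s_k\|^2=\int_0^1(2t-1)s_k^TG_k(t)s_k\,dt$. Since $\int_0^1(2t-1)\,dt=0$, for every matrix $P$ we have
$$s_k^Ty_k^*=\int_0^12t\,s_k^TG_k(t)s_k\,dt,\qquad \|y_k^*-Ps_k\|\le2\|s_k\|\max_{0\le t\le1}\|G_k(t)-P\|. \tag{2.1}$$

If $B_k$ is positive definite, then $\delta_k:=-g_k^Ts_k>0$, and (1.6) reads
$$s_k^Ty_k\ge\min\{1-\varepsilon_2,\|s_k\|^p\}\,\delta_k. \tag{2.2}$$
So the nonnegative function $s_k^TG_k(t)s_k$ is not identically zero, and $s_k^Ty_k^*>0$. Complete $s_k$ to a basis by vectors $B_k$-orthogonal to it. In this basis the quadratic form $B_k$ has a matrix $\operatorname{diag}(s_k^TB_ks_k,S)$, while $B_{k+1}$ has leading entry $s_k^Ty_k^*$ and Schur complement $S$. By induction, every $B_k$ is positive definite and
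$$\frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Ty_k^*}{s_k^TB_ks_k}. \tag{2.3}$$

Finally, (1.5) shows that $R_k$ is nonincreasing. Thus the iterates stay in the convex set $L_0=\{x:f(x)\le f(x_0)\}$. With $m=M_0+1$, it also gives
$$R_{k+m}=\max_{k\le j<k+m}f_{j+1}\le R_k-\varepsilon_1\min_{k\le j<k+m}\delta_j. \tag{2.4}$$

## 3. Global convergence

**Assumption (A).** The level set $L_0$ is bounded, and there are constants $0<h\le H$ with $hI\preceq G(x)\preceq HI$ on $L_0$.

In [1] the Hessian bounds are worded for a neighborhood of the minimizer, but they are applied along every step, as they are here. Section 5 covers the local wording as well.

For vectors with $u^Tv>0$, define
$$W(u,v)=\frac{\|v\|^2}{u^Tv}-1-\ln\frac{u^Tv}{\|u\|^2}=(\tau-1-\ln\tau)-2\ln\cos\theta, \tag{3.1}$$
where $\tau=\|v\|^2/u^Tv$ and $\theta$ is the angle between $u$ and $v$. Applying $\ln z\le z-1$ with $z=\tau$ and with $z=\|u\|^2/u^Tv$ gives
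$$0\le-2\ln\cos\theta\le W(u,v)\le\frac{\|v-u\|^2}{u^Tv}. \tag{3.2}$$

The following identity is that of Byrd and Nocedal [6], in the form given by Rodomanov [8, Lemma 2.1].

**Lemma 3.1.** *Fix a symmetric positive definite matrix $Q$, and put*
$$\Psi_k=\operatorname{tr}(Q^{-1}B_kQ^{-1})-\ln\det(Q^{-1}B_kQ^{-1}),$$
$$\eta_k=W(Qs_k,Q^{-1}y_k^*),\qquad \omega_k=W(Qd_k,-Q^{-1}g_k).$$
*Then $\Psi_k\ge0$ and $\Psi_{k+1}-\Psi_k=\eta_k-\omega_k$.*

**Proof.** Each eigenvalue $\lambda$ contributes $\lambda-\ln\lambda>0$ to $\Psi_k$. By (1.4) and (2.3),
$$\Psi_{k+1}-\Psi_k=\frac{\|Q^{-1}y_k^*\|^2}{s_k^Ty_k^*}-\frac{\|Q^{-1}B_ks_k\|^2}{s_k^TB_ks_k}-\ln\frac{s_k^Ty_k^*}{s_k^TB_ks_k}=\eta_k-W(Qs_k,Q^{-1}B_ks_k).$$
The last $W$ equals $\omega_k$, because $(s_k,B_ks_k)=\alpha_k(d_k,-g_k)$ and a common factor does not change $W$. □

**Theorem 3.2.** *Under Assumption (A), every infinite run of Algorithm 2.1 satisfies*
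$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose instead that $\|g_k\|\ge c>0$ for all $k$. Take $Q=I$, and let $\theta_k$ be the angle between $d_k$ and $-g_k$. By (3.2) and (2.1) with $P=I$, we have $\eta_k\le C:=4(H+1)^2/h$. Hence Lemma 3.1 and (3.2) give
$$\Psi_{k+m}-\Psi_k\le mC+2\sum_{j=k}^{k+m-1}\ln\cos\theta_j.$$
Since $\Psi_k\ge0$, the left side is at least $-1$ for infinitely many $k$. Take such a $k$ and let $k\le j<k+m$. No term of the sum is positive, so $\cos\theta_j\ge\kappa:=e^{-(mC+1)/2}$, and therefore $\delta_j\ge c\kappa\|s_j\|$. As $s_j^Ty_j\le H\|s_j\|^2$, (2.2) yields
$$H\|s_j\|\ge c\kappa\min\{1-\varepsilon_2,\|s_j\|^p\}.$$
Because $p<1$, this forces $\|s_j\|\ge\sigma$ for a constant $\sigma>0$ independent of $j$ and $k$. By (2.4), $R_{k+m}\le R_k-\varepsilon_1c\kappa\sigma$ for infinitely many $k$. This is impossible, since $R_k$ is nonincreasing and $f$ is bounded below on the compact set $L_0$. □

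## 4. Superlinear convergence

**Assumption (B).**

(i) $x_k\to x^*$, where $g(x^*)=0$ and $G_*=G(x^*)$ is positive definite.

(ii) There are $\nu,M_2>0$ such that $\|G(x)-G_*\|\le M_2\|x-x^*\|^\nu$ near $x^*$.

(iii) $\varepsilon_1<\frac12$, and $\alpha_k=1$ whenever this value satisfies (1.5) and (1.6).

Parts (i) and (ii) are Assumption (B) of [1]. The exponent is printed there as $\nu\ge0$, but $\nu=0$ expresses no Hölder continuity, and the summation in [1, Lemma 4.2] needs $\nu>0$. We make no claim for $\nu=0$.

Both conditions in (iii) are used in the proof of [1, Theorem 4.5], although its statement omits them. Neither can be dropped. For $f(x)=x^2/2$, $B_0=1$, $M_0=0$, $\varepsilon_2=\frac13$ and any $\varepsilon_1\le\frac23$, the steps $\alpha_k=\frac23$ are admissible and give only $x_{k+1}=x_k/3$. When $\varepsilon_1>\frac12$, the unit step is rejected in this example.

In this section $Q=G_*^{1/2}$ and $e_k=x_k-x^*$. Note that $e_k\neq0$, since $g_k\ne0$. The next lemma is the usual Dennis–Moré argument (see [7]), applied along a subsequence.

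**Lemma 4.1.** *Let Assumption (B) hold. If $\omega_k\to0$ along an infinite index set $K$, then $\alpha_k=1$ for all large $k\in K$, and $\|e_{k+1}\|/\|e_k\|\to0$ along $K$.*

**Proof.** All limits are along $K$. Apply (3.1) to $u=Qd_k$ and $v=-Q^{-1}g_k$. Both summands on its right side are nonnegative, so $\tau\to1$ and $\cos\theta\to1$. Hence
$$\|v-u\|^2/\|u\|^2=1+(\tau^2-2\tau)\cos^2\theta\to0,$$
that is, $G_*d_k+g_k=o(\|d_k\|)$. Since $g_k=G_*e_k+o(\|e_k\|)$, we get first $d_k=O(\|e_k\|)$ and then
$$e_k+d_k=o(\|e_k\|). \tag{4.1}$$
With $q_k=e_k^TG_*e_k$, Taylor expansion at $x^*$ now gives
$$f(x_k+d_k)-f_k=-\tfrac12q_k+o(q_k),\qquad g_k^Td_k=-q_k+o(q_k),\qquad g(x_k+d_k)^Td_k=o(q_k).$$
As $\varepsilon_1<\frac12$ and $\varepsilon_2>0$, for large $k\in K$ we have
$$f(x_k+d_k)\le f_k+\varepsilon_1g_k^Td_k,\qquad g(x_k+d_k)^Td_k\ge\varepsilon_2g_k^Td_k.$$
These imply (1.5) and (1.6) for the unit step, because $f_k\le R_k$ and $g_k^Td_k<0$. Thus $\alpha_k=1$ and $e_{k+1}=e_k+d_k$, and (4.1) finishes the proof. □

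**Theorem 4.2.** *Let $f$ be convex and $C^2$, and let an infinite run of Algorithm 2.1 satisfy Assumption (B). Then $\alpha_k=1$ for all large $k$, and*
$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

**Proof.** Put $r_k=\|e_k\|^{2\nu}$, and let $\lambda$ be the least eigenvalue of $G_*$. For large $k$, (2.1) with $P=G_*$ gives
$$s_k^Ty_k^*\ge\tfrac12\lambda\|s_k\|^2,\qquad \|y_k^*-G_*s_k\|^2\le4M_2^2(r_k+r_{k+1})\|s_k\|^2.$$
So by (3.2), $\eta_k\le C(r_k+r_{k+1})$ with $C=8M_2^2/\lambda^2$.

We claim that for all large $k$,
$$r_{k+1}\le\frac{r_k}{2}+\frac{\omega_k}{8C}. \tag{4.2}$$
Suppose this fails on an infinite set $K$. Along $K$ we have $\omega_k<8Cr_{k+1}\to0$, so $r_{k+1}/r_k\to0$ by Lemma 4.1. But the failure of (4.2) also gives $r_{k+1}/r_k>\frac12$, a contradiction.

Let $V_k=\Psi_k+3Cr_k\ge0$. By Lemma 3.1 and (4.2), for large $k$,
$$V_{k+1}-V_k\le-\omega_k+4Cr_{k+1}-2Cr_k\le-\tfrac12\omega_k.$$
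Hence $\omega_k\to0$, and Lemma 4.1 applies to the whole sequence. □

## 5. General convex functions

Theorem 4.2 did not use Assumption (A). We now show that the Hessian bounds can also be omitted from Theorem 3.2. Results for general convex functions are known for safeguarded variants of (1.3) (see [12,13]); here the update is left unchanged. The ratio $\rho_k$ below follows the treatment of monotone BFGS in [14].

**Theorem 5.1.** *If $f$ is convex and $C^2$ and $L_0$ is bounded, then every infinite run of Algorithm 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Let $D$ be the diameter of $L_0$, and let $H>0$ bound $\|G\|$ at all points within distance $D$ of $L_0$. Since $\|y_k\|\le HD$, the point $w=x_k+y_k/H$ is one of these. As in [15, Theorem 2.1.5], convexity and Taylor's formula give
$$f_{k+1}+g_{k+1}^T(w-x_{k+1})\le f(w)\le f_k+\frac{g_k^Ty_k}{H}+\frac{\|y_k\|^2}{2H}.$$
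Therefore
$$b_k:=s_k^Ty_k^*=2(f_k-f_{k+1}+g_{k+1}^Ts_k)\ge\|y_k\|^2/H.$$
Also $b_k\le H\|s_k\|^2$ by (2.1). The vectors $y_k^*$ and $y_k$ have the same component orthogonal to $s_k$, so
$$\|y_k^*\|^2\le\|y_k\|^2+b_k^2/\|s_k\|^2\le2Hb_k.$$

Suppose $\|g_k\|\ge c>0$ for all $k$, and put $\rho_k=\delta_k^2/b_k$. Lemma 3.1 with $Q=I$, together with $\omega_k\ge-2\ln\bigl(\delta_k/(\|g_k\|\|s_k\|)\bigr)$, yields
$$\Psi_{k+1}-\Psi_k\le2H-2\ln c+\ln\rho_k. \tag{5.1}$$

Let $\varphi_k(t)=s_k^TG_k(t)s_k\ge0$ and $\mu_k=\max_{[0,1]}\varphi_k\le H\|s_k\|^2$. By (2.1),
$$(s_k^Ty_k)^2=2\int_0^1\varphi_k(t)\int_0^t\varphi_k(t')\,dt'\,dt\le\mu_kb_k.$$
Put $\bar p=\max\{p,0\}<1$. Since $\|s_k\|\le D$, (2.2) gives $s_k^Ty_k\ge c_1\|s_k\|^{\bar p}\delta_k$ for a constant $c_1>0$. Hence
$$\rho_k\le c_1^{-2}\mu_k\|s_k\|^{-2\bar p}\le c_1^{-2}H^{\bar p}\mu_k^{1-\bar p}. \tag{5.2}$$
In particular, $\rho_k$ is bounded above.

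As before, $\Psi_{k+m}-\Psi_k\ge-1$ for infinitely many $k$. Summing (5.1) therefore gives a constant $\kappa>0$ such that $\rho_j\ge\kappa$ for all these $k$ and all $k\le j<k+m$. By (5.2), $\mu_j\ge\mu$ for these $j$, with a constant $\mu>0$.

The functions $\varphi_j$ are uniformly equicontinuous, because $G$ is uniformly continuous on $L_0$ and $\|s_j\|\le D$. So for each such $j$ we have $\varphi_j\ge\mu/2$ on a subinterval of $[0,1]$ of a fixed length $\ell>0$. Then $b_j\ge\mu\ell^2/2$ by (2.1), and
$$\delta_j^2=\rho_jb_j\ge\kappa\mu\ell^2/2.$$
By (2.4), $R_k-R_{k+m}$ exceeds a positive constant infinitely often. This contradicts the convergence of the bounded monotone sequence $R_k$. □
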